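# Sharp Duality Gaps for Gaussian-Smoothed Neural Policies in Wireless Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ergodic resource allocation policies can be learned without a system model by smoothing a parameterized program with Gaussian noise. Kalogerias, Eisen, Pappas and Ribeiro bounded the resulting duality gap. Their bound contains the term $\mu_R\sqrt{N_\phi}$, where $\mu_R$ is the noise level and $N_\phi$ the number of policy parameters, so it diverges as the parameterization grows. We show that for deep ReLU networks the same surrogate improves with size. If the output layer has no bias, the term can be replaced by $\mu_R(\log N_\phi)^{-1/4}$, over a range of widths extending from polynomial to stretched exponential in $1/\mu_R$. A lower bound valid at every depth shows that this rate is optimal. We further prove that at every fixed noise level, however large, the loss due to policy smoothing tends to zero as depth and width grow. With an output bias, the optimal order is $\mu_R$, and we identify the limiting value exactly. All bounds hold for the primal value of the surrogate as well as for its dual value.

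**Index Terms.** Wireless Systems, Stochastic Resource Allocation, Zeroth-order Optimization, Lagrangian Duality, Deep Learning, Fault Tolerance.

## I. Introduction and Problem Formulation

Consider a wireless system that observes a random fading state $H\in\mathbb R^{N_H}$, allocates resources $p(H)\in\mathbb R^{N_R}$, and delivers services $f(p(H),H)\in\mathbb R^{N_S}$. With $\bar f(p)=\mathbb E f(p(H),H)$, the ergodic design problem is [2]

$$
\begin{array}{rl}
\underset{x,\,p}{\text{maximize}} & g^o(x)\\
\text{subject to} & x\le \bar f(p),\quad g(x)\ge0,\quad (x,p)\in\mathcal X\times\mathcal P .
\end{array}\tag{1}
$$

The utilities $g^o$ and $g$ are concave, while $f$ is typically nonconcave and unknown. We write $\mathscr P^*$ for the optimal value.

To solve (1) from system probes, Kalogerias, Eisen, Pappas and Ribeiro [1] take policies $\phi(\cdot,\theta)$, $\theta\in\Theta\subseteq\mathbb R^{N_\phi}$, and apply Gaussian smoothing [4]. Let $U_S,U$ be standard Gaussian vectors independent of $H$. Put $g_{\mu_S}(x)=\mathbb Eg(x+\mu_SU_S)$, define $g^o_{\mu_S}$ likewise, and put $\bar f^\phi_{\mu_R}(\theta)=\mathbb Ef(\phi(H,\theta+\mu_RU),H)$. For a slack vector $\mathtt S\ge0$, their surrogate is

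$$
\begin{array}{rl}
\underset{x,\,\theta}{\text{maximize}} & g^o_{\mu_S}(x)\\
\text{subject to} & x+\mathtt S\le \bar f^\phi_{\mu_R}(\theta),\quad g_{\mu_S}(x)\ge0,\quad (x,\theta)\in\mathcal X\times\Theta .
\end{array}\tag{2}
$$

Let $\mathscr P^*_{\phi,\mu}$ be its optimal value. Its dual value is

$$
\mathscr D^*_{\phi,\mu}=\inf_{\lambda\ge0}\ \sup_{(x,\theta)\in\mathcal X\times\Theta}\Big\{g^o_{\mu_S}(x)+\langle\lambda_S,g_{\mu_S}(x)\rangle+\langle\lambda_R,\bar f^\phi_{\mu_R}(\theta)-x-\mathtt S\rangle\Big\}.
$$

A parameterization is called $\epsilon$-universal if it approximates every policy in $\mathcal P$ within $\epsilon$ in the norm $\mathbb E\|\cdot\|_\infty$. For such parameterizations, under Lipschitz and feasibility conditions, the main result of [1] (Theorem 15 and Corollary 16) is

$$
|\mathscr D^*_{\phi,\mu}-\mathscr P^*|=\mathcal O\big(\mu_S\sqrt{N_S}+\mu_R\sqrt{N_\phi}+\epsilon\big).\tag{3}
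$$

The last two terms conflict. Reducing $\epsilon$ takes more parameters, and (3) is then informative only for $\mu_R\ll N_\phi^{-1/2}$.

The effect of parameterization without smoothing was analyzed in [3], and subsequently in [5]–[9]. To our knowledge, the best treatment of the smoothing term is that of Hashmi and Kalogerias [10]. They perturb actions instead of parameters and obtain a service error of order $\mu_R\sqrt{N_R}$. This changes the surrogate and requires the gradient of $\phi$. It also leaves a loss of order $\mu_R$ that no parameterization can remove (Theorem 12 below).

We keep the surrogate (2) and determine its smoothing loss for the type of parameterization used in [1], namely fully connected networks with ReLU hidden layers and sigmoid outputs. Some such structure is necessary, since $\sqrt{N_\phi}$ cannot be avoided for arbitrary parameterizations (Remark 13).

The underlying question is how accurately a network can compute when all its parameters are noisy. Reliable computation through redundancy goes back to von Neumann [11]. For neural networks it has been established under dropout [13], and under noise of fixed variance added to neurons [12], [14]. Foong et al. [15] prove universality with Gaussian weights, but choose the variances and let most of them tend to zero. In (2) the variance is prescribed, and the noise entering a layer grows with the norm of the preceding layer. Plain replication of neurons therefore creates new noise while averaging out the old. We overcome this with large pools of neurons that fire rarely. Our contributions are as follows.

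**Noise-Tolerant Networks (Section III).** Any ReLU network can be simulated by a perturbed network without output bias, with error of order $\mu_R(\log m)^{-1/4}$ at width $m$ (Theorem 3). No network does better in the range of widths considered (Theorem 6). Perturbed networks without output bias remain universal at every noise level (Theorem 5).

**Primal and Dual Values (Section IV-A).** For arbitrary parameterizations, we bound both values of (2) under a hypothesis weaker than $\epsilon$-universality (Theorem 8). This recovers the rate (3). It also bounds the duality gap of (2) itself, which was left unaddressed in [1, Section IV-B].

**The Sharp Smoothing Term (Sections IV-B and IV-C).** For networks without output bias, we replace $\mu_R\sqrt{N_\phi}$ by $\mu_R(\log N_\phi)^{-1/4}$, and we show that the policy smoothing loss vanishes in the large-network limit for every fixed $\mu_R$. For networks with an output bias, we replace it by $\mu_R$ and compute the limit (Theorem 10). Both orders are optimal (Theorem 12).

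Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## II. Gaussian Smoothing of ReLU Networks

In this section and the next, $\mu$ stands for $\mu_R$. A network of depth $L\ge1$ and width $m$ is given by

$$
h_0=H,\qquad h_l=(W_lh_{l-1}+b_l)_+\in\mathbb R^m\quad(1\le l\le L),\qquad z=Vh_L+\beta b,\qquad \phi=\sigma(z),
$$

where $\sigma(t)=1/(1+e^{-t})$ acts entrywise. The flag $\beta\in\{0,1\}$ records whether there is an output bias. The vector $\theta\in\Theta=\mathbb R^{N_\phi}$ lists all weights and biases, and every one of them is perturbed. A neuron *fires* if its value is positive.

The first part of the next lemma is the local reparameterization identity of [16].

**Lemma 1. (Layerwise Noise)**

(a) *The network with parameters $\theta+\mu U$ satisfies*

$$
h_l=\Big(W_lh_{l-1}+b_l+\mu\sqrt{1+\|h_{l-1}\|_2^2}\;\xi_l\Big)_+,\qquad z=Vh_L+\mu\|h_L\|_2\,\xi_{L+1}+\beta(b+\mu\xi'),
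$$

*where $\xi_1,\dots,\xi_{L+1},\xi'$ are standard Gaussian vectors, independent of each other and of $H$.*

(b) *A network whose hidden layers have at most $m$ neurons can be padded to width $m$ so that its perturbed output is unchanged with probability arbitrarily close to one.*

*Proof of Lemma 1:* Given $H$ and the earlier perturbations, the perturbation of layer $l$ adds to its preactivations a centered Gaussian vector with covariance $\mu^2(1+\|h_{l-1}\|_2^2)I$. The output layer is treated in the same way. This proves (a).

For (b), give the new neurons zero incoming and outgoing weights and bias $-G$. The output changes only if a new neuron fires. The first to do so receives input from the original network only, so this event has vanishing probability as $G\to\infty$. ∎

For $\xi\sim\mathcal N(0,1)$, let $Q(r)=\mathbb P(\xi>r)$ and $\psi_j(r)=\mathbb E(\xi-r)_+^j$.

**Lemma 2. (Rarely Firing Neurons)** *For every integer $j\ge1$,*

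$$
\psi_j(r)\ge \frac{Q(r)}{e(r_++2)^j}\quad(r\in\mathbb R),\qquad\qquad \psi_j(r)\le\frac{j!\,Q(r)}{r^j}\quad(r>0).\tag{4}
$$

*For $0\le r'\le r$, both $Q(r')/Q(r)$ and $\psi_1(r')/\psi_1(r)$ lie between $1$ and $\exp\big(e(r+2)(r-r')\big)$.*

*Proof of Lemma 2:* We use the standard Mills ratio bounds $t\le -Q'(t)/Q(t)\le t_++1$. The upper bound gives $Q(r+y)\ge Q(r)/e$ for $y=1/(r_++2)$, which implies the first inequality. The lower bound gives $Q(r+y)\le Q(r)e^{-ry}$ for $y\ge0$. Inserting this in $\psi_j(r)=\int_0^\infty jy^{j-1}Q(r+y)\,dy$ gives the second. Finally, $\psi_1'=-Q$, so the logarithmic derivatives of $Q$ and $\psi_1$ lie in $[-e(r+2),0]$ on $[0,r]$. ∎

A *pool* with parameters $(n,r)$ is a group of $n$ neurons designed to take the independent values $a_i=\mu(\xi_i-r)_+$. Its *signal* is the linear form

$$
Y=\frac{1}{n\mu\psi_1(r)}\sum_{i=1}^n a_i .
$$

When the neurons take these values and $r\ge2$, inequality (4) gives

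$$
\mathbb EY=1,\qquad \operatorname{Var}Y\le\frac{C}{nQ(r)},\qquad \mathbb E\|a\|_2^2\le\frac{2\mu^2\,nQ(r)}{r^2}.\tag{5}
$$

If $1\ll nQ(r)\ll r^2/\mu^2$, the pool thus carries an accurate signal and has small norm. By Lemma 1, it adds almost no noise to the next layer.

## III. Noise-Tolerant Networks

### A. Simulating a Given Network

Fix a *reference class* of networks $\phi_0(\cdot,\theta_0)$ of depth $L_0\ge1$, with or without output bias. All its layers, including input and output, have size at most $m_0$. All its parameters lie in $[-\Lambda,\Lambda]$, where $\max\{1,\mathbb E\|H\|_\infty\}\le\Lambda<\infty$.

**Theorem 3. (Simulation under Smoothing)** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose that $0<\mu\le1/2$ and*

$$
m\ge\max\{m_0,\mu^{-8}\},\qquad \mu N_R\log^3m\le c_0,\qquad C_0L_0^2\,\frac{\log(m_0\Lambda/\mu)}{\log(1/\mu)}\le L\le m.\tag{6}
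$$

*Then, for every reference parameter $\theta_0$, the network of depth $L$ and width $m$ has a parameter $\theta$ such that*

$$
\mathbb E\|\phi(H,\theta+\mu U)-\phi_0(H,\theta_0)\|_\infty\le \Gamma:=C_0\,\mu\sqrt{\log 2N_R}\,\Big[\beta+\Big(\frac{N_R}{\log m}\Big)^{1/4}\Big].\tag{7}
$$

The construction runs the reference network at a scale where noise is negligible, using the familiar rescaling symmetry of ReLU networks (see, e.g., [17]). It then encodes the result digitally, shrinks the code, and reads it out through pools.

*Proof of Theorem 3:* Put

$$
M=\lceil\mu^{-2}\rceil,\quad T=3\sqrt{\log m},\quad \kappa=3\mu T\sqrt{N_R},\quad \ell=\log2N_R,\quad \Delta=\mu(N_R/\log m)^{1/4}.
$$

For $c_0$ small enough, (6) implies $\mu\le c_0$ and

$$
\mu T\le1,\quad 2\kappa\le\sqrt\mu,\quad 2N_RM\le\mu^{-3},\quad \kappa^2\log m\le\Delta,\quad \mu^{3/2}\le\Delta\le\min\{1,\ell^{-1/2}\}.\tag{8}
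$$

By Lemma 1(b), it suffices to use at most $m$ neurons per layer. All unspecified parameters are zero.

*Step 1: Quantization.* Let $z^0=z^0(H)$ be the logits of the reference network. For $w\in[1/4,3/4]$, the points $t_k=(k-w)/M$, $1\le k\le M$, cut $[0,1]$ into cells $0,\dots,M$ of length at most $\mu^2$. Let $\tau_k=\sigma^{-1}(t_k)$, so that $|\tau_k|\le\log4M$.

If $w$ is uniform, a fixed number lies within $\mu^5$ of some $t_k$ with probability at most $4M\mu^5$. Since $\sigma$ is $\frac14$-Lipschitz, averaging over $w$ and applying Markov's inequality gives a value of $w$ for which

$$
\mathcal E_0=\big\{\|H\|_\infty\le\Lambda\mu^{-2},\ \ |z_i^0-\tau_k|\ge4\mu^5\text{ for all }i,k\big\}
$$

has probability at least $1-3\mu^2$. On $\mathcal E_0$, let $k_i$ be the cell containing $\sigma(z^0_i)$. Let $\mathcal E$ be the event that $\mathcal E_0$ holds and $\|\xi_l\|_\infty\le T$ for all $l<L$. Then $\mathbb P(\mathcal E^c)\le3\mu^2+2Lme^{-T^2/2}\le4\mu^2$.

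Replace the reference output layer by $2N_RM$ ReLU *comparators* with preactivations $\pm(z_i^0-\tau_k)$. This gives $L_1=L_0+1$ hidden layers. Set $B=(m_0\Lambda/\mu)^5$. Each layer so far has at most $B-1$ neurons, and each row of $[W_l\ b_l]$ has $\ell_1$-norm at most $B$. On $\mathcal E_0$ we have $\|H\|_\infty\le B$, and every noiseless comparator preactivation has modulus at least $2/B$.

*Step 2: Amplification.* Let $\alpha=2B^{2L_1+1}$. For $l\le L_1$, use weights $\alpha W_l$ and biases $\alpha^lb_l$. Write $\hat h_l=\alpha^{-l}h_l$ and $q_l=\max\{1,\|\hat h_l\|_\infty\}$. By Lemma 1 and $\mu T\le1$, on $\mathcal E$,

$$
\hat h_l=(W_l\hat h_{l-1}+b_l+\nu_l)_+,\qquad \|\nu_l\|_\infty\le\alpha^{-1}\sqrt{1+\|\hat h_{l-1}\|_2^2}\le Bq_{l-1}/\alpha .
$$

Hence $q_l\le(B+1)q_{l-1}$, and so $q_l\le B^{2l+1}$. Let $d_l$ be the sup-norm distance between these normalized preactivations and the noiseless ones, with $d_0=0$. Then $d_l\le Bd_{l-1}+B^{2l}/\alpha$. Induction gives $d_l\le2B^{2l}/\alpha$, so $d_{L_1}\le1/B$.

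Thus, on $\mathcal E$, exactly the correct comparators fire, each with value at least $\alpha^{L_1}/B\ge1$. Moreover,

$$
\sqrt{1+\|h_{L_1}\|_2^2}\le\rho_0:=\alpha^{L_1}B^{2L_1+2},\qquad \log\rho_0\le CL_0^2\log(m_0\Lambda/\mu).
$$

*Step 3: Attenuation.* Each of the next $J=L-L_1-1$ layers has neurons $(i,k)$, for $1\le i\le N_R$ and $0\le k\le M$. We assign to each neuron a set of *inhibitors* in the preceding layer. In the first of these layers, the inhibitors of $(i,k)$ are the comparators of $\tau_k-z_i^0$ and $z^0_i-\tau_{k+1}$, when these exist. In later layers they are the neurons $(i,k')$ with $k'\ne k$. Let $\rho_j=\max\{2,\mu^{j/2}\rho_0\}$. In the $j$-th layer, each neuron has bias $2\mu T\rho_{j-1}$ and weight $-4\rho_{j-1}$ from each inhibitor.

We claim that, on $\mathcal E$, exactly the neurons $(i,k_i)$ fire in the $j$-th layer, with values in $[\mu T\rho_{j-1},3\mu T\rho_{j-1}]$, and that this layer $h$ satisfies $\sqrt{1+\|h\|_2^2}\le\rho_j$.

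Indeed, by induction, the noise entering each neuron is at most $\mu T\rho_{j-1}$ in modulus. No inhibitor of $(i,k_i)$ fires, which gives the stated range. Every other neuron has an inhibitor of value at least $\mu T$, so its preactivation is at most $(3-4)\mu T\rho_{j-1}<0$. Consequently $\|h\|_2\le\kappa\rho_{j-1}$, and

$$
\sqrt{1+\|h\|_2^2}\le1+\kappa\rho_{j-1}\le\max\{2,2\kappa\rho_{j-1}\}\le\rho_j .
$$

This proves the claim. For $C_0$ large enough, (6) gives $\rho_{J-1}=2$. Therefore $\|h_{L-1}\|_2\le2\kappa$ on $\mathcal E$.

*Step 4: Readout.* Let $n=\lfloor\mu^3m\rfloor$ and define $r$ by $nQ(r)=\Delta^{-2}$. By (6) and (8), $1/m\le Q(r)\le2m^{-1/4}$. As $m\ge c_0^{-8}$, it follows that $r\ge2$ and $c\log m\le r^2\le2\log m$.

Layer $L$ has one pool of size $n$ for each pair $(i,k)$, hence at most $m$ neurons. A neuron of pool $(i,k)$ has bias $-\mu r$ and weight $-4$ from each neuron $(i,k')$, $k'\ne k$. Output $i$ is the sum over $k$ of $\zeta_k$ times the signal of pool $(i,k)$, where $\sigma(\zeta_k)$ is the midpoint of cell $k$.

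Condition on an outcome of $(H,\xi_1,\dots,\xi_{L-1})$ in $\mathcal E$. Let $\varrho=\sqrt{1+\|h_{L-1}\|_2^2}$, so that $1\le\varrho\le1+2\kappa^2\le2$. A neuron of a pool with $k\ne k_i$ can fire only if its Gaussian variable exceeds $2T$. The probability that any does is at most $me^{-2T^2}\le\mu^2$. We may therefore set these pools to zero, at a cost of $\mu^2$ in (7).

The remaining neurons are independent copies of $\mu\varrho(\xi-r')_+$, where $r'=r/\varrho\ge r/2$. If $Y_i$ is the signal of pool $(i,k_i)$, then

$$
z_i=\zeta_{k_i}Y_i+\mu\|h_L\|_2\,\xi_{L+1,i}+\beta\mu\xi_i'.\tag{9}
$$

Since $(r+2)(r-r')\le4r^2\kappa^2\le8\Delta$, Lemma 2 gives

$$
nQ(r')\le C\Delta^{-2},\qquad \mathbb EY_i=\varrho\,\psi_1(r')/\psi_1(r)\in[1,1+C\Delta].
$$

We use Bernstein's inequality in the following form [18, Theorem 2.10 and Corollary 2.6]. Suppose each of $Y_1,\dots,Y_N$ is a sum of independent nonnegative variables whose $j$-th moments add up to at most $j!\,vq^{j-2}/2$ for all $j\ge2$. Then $\mathbb E\max_i|Y_i-\mathbb EY_i|\le\sqrt{2v\log2N}+q\log2N$.

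By (4), $n\psi_1(r)\ge\Delta^{-2}/(2er)$. In our case the $j$-th moments therefore add up to

$$
\frac{n\varrho^j\psi_j(r')}{(n\psi_1(r))^j}\le j!\,C\Delta^{-2}(8e\Delta^2)^j .
$$

So we may take $v=q=C\Delta^2$. Since $\Delta\sqrt\ell\le1$, this yields

$$
\mathbb E\max_i|Y_i-1|\le C\Delta\sqrt\ell .\tag{10}
$$

Again by (4),

$$
\mu^2\,\mathbb E\|h_L\|_2^2=\mu^4\varrho^2N_R\,n\psi_2(r')\le\frac{C\mu^4N_R}{\Delta^2\log m}=C\Delta^2.\tag{11}
$$

Finally, $|\sigma(\zeta y)-\sigma(\zeta)|\le2|y-1|$ for all real $\zeta,y$. This is trivial if $|y-1|\ge1/2$. Otherwise it follows because the derivative in $y$ has modulus at most $|\zeta|e^{-|\zeta|/2}\le1$.

A standard Gaussian vector in $\mathbb R^{N_R}$ has expected sup-norm at most $\sqrt{2\ell}$. Hence (9)–(11) give

$$
\mathbb E\max_i|\sigma(z_i)-\sigma(\zeta_{k_i})|\le C\sqrt\ell\,(\Delta+\beta\mu).
$$

Quantization, padding and the exceptional events add at most $C\mu^2\le C\Delta$. This proves (7). ∎

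**Remark 4.** The pools are driven by the perturbation and are silent when $U=0$. To obtain a parameter that also works unperturbed, replace each pool by one neuron with bias $N_R^{-1/4}$, sufficiently negative inhibitory weights, and output weight $\zeta_kN_R^{1/4}$. Then (9) holds with $|Y_i-1|\le2\mu N_R^{1/4}|\xi|$, where $\xi$ is that neuron's Gaussian variable, and with $\mathbb E\|h_L\|_2^2\le2\sqrt{N_R}$. So (7) holds with $\log m$ replaced by $1$. At $U=0$, this network returns the correct midpoints on $\mathcal E_0$, and its error is at most $4\mu^2$.

### B. Universality at Every Noise Level

The attenuation in Step 3 requires small $\mu$. For arbitrary $\mu$ we use a different device: the network encodes its decision in the *index of a layer at which no neuron fires*. Such a layer resets the noise to its minimum, and pools carry the decision onward.

**Theorem 5. (Universality under Fixed Noise)** *Let $\beta=0$, let $\mu,\eta>0$, and let $u:\mathbb R^{N_H}\to\mathbb R^{N_R}$ be Borel. There exist $L_*,m_*$ such that, for all $L\ge L_*$ and $m\ge m_*$, some $\theta$ satisfies*

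$$
\mathbb P\big(\|z(H,\theta+\mu U)-u(H)\|_\infty>\eta\big)\le\eta .
$$

*Proof of Theorem 5:* *Step 1: Classification.* By inner regularity, there are disjoint compact sets $A_1,\dots,A_M$ of total probability at least $1-\eta/3$, and vectors $u_k$ with $\|u-u_k\|_\infty\le\eta/2$ on $A_k$. ReLU networks with one hidden layer are uniformly dense in the continuous functions on a compact set [19]. Hence there are such networks $\chi_1,\dots,\chi_M$, with $\chi_k>0$ on $A_k$ and $\chi_k<0$ on the other sets.

Inserting identity layers gives, for any $L'\ge2$, a network with $L'$ hidden layers whose last preactivations are the $\chi_k(H)$. Its width does not depend on $L'$. Amplify it as in Step 2 of the previous proof. As $\alpha\to\infty$, its normalized perturbed preactivations converge almost surely to the noiseless ones. So, for large $\alpha$, the following has probability at least $1-\eta/2$: $H$ lies in some $A_k$, neuron $k$ of layer $L'$ has value at least $1$, and no other neuron of that layer fires.

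*Step 2: The code.* Relabel layer $L'$ as layer $0$, call its neurons *carriers*, and append layers $j=1,\dots,M+1$. For $k\in\{1,\dots,M\}$, layer $j$ contains a carrier with index $k$ if $k>j$, and a pool with index $k$ and parameters $(n_j,r_j)$ if $k<j$. Given tolerances $\eta_j\in(0,1/2]$, say that layer $j$ is *in state $k$* in the following cases.

- For $k>j$: only carrier $k$ fires, and its value is at least $1$.
- For $k=j$: no neuron fires.
- For $k<j$: only neurons of pool $k$ fire, its signal is within $\eta_j$ of $1$, and the layer has Euclidean norm at most $\eta_j$.

Let $y_k$ and $Y_k$ be the carrier values and pool signals of layer $j-1$, and let $y=\sum_ky_k$. For a gain $G_j>0$, define the affine part of layer $j$ by

$$
\begin{array}{ll}
\text{carrier }k: & G_j(2y_k-y-\tfrac12),\\
\text{each neuron of pool }k\le j-2: & -\mu r_j-G_j(1-Y_k)-G_jy,\\
\text{each neuron of pool }j-1: & -\mu r_j-G_j\sum_{k\le j-2}Y_k-G_jy .
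\end{array}
$$

The output layer computes $\sum_ku_kY_k$ from the signals of layer $M+1$.

*Step 3: Choice of constants.* If layer $M+1$ is in state $k$, then

$$
\|z-u_k\|_\infty\le\eta_{M+1}\big(\|u_k\|_\infty+\mu\|\xi_{L+1}\|_\infty\big).
$$

Choose $\eta_{M+1}$ so that, for each $k$, this exceeds $\eta/2$ with probability at most $\eta/4$.

Put $\delta=\eta/(4M+4)$. For $j=M+1,\dots,1$ in turn, we choose $(n_j,r_j)$, then $G_j$, then $\eta_{j-1}$, so that a state of layer $j-1$ passes to layer $j$ with conditional probability at least $1-\delta$.

First take $n_j=\lceil r_j/Q(r_j)\rceil$ with $r_j$ large. By (5), a pool with independent preactivations $\mathcal N(-\mu r_j,\mu^2)$ then meets the tolerance $\eta_j$ with probability at least $1-\delta/3$. Next choose $T_j$ so that all Gaussian variables of layer $j$ lie in $[-T_j,T_j]$ with probability at least $1-\delta/3$, and put $G_j=4+4\mu T_j$. Suppose that this event holds and that layer $j-1$ is in state $k$.

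If $k\ge j$, then $y\ge1$ and the noise is at most $\sqrt2\mu T_jy$. Carrier $k$, which is present in layer $j$ exactly when $k>j$, has affine part at least $G_jy/2$. All other affine parts are at most $-G_jy$. Hence layer $j$ is in state $k$.

If $k<j$, then $y=0$ and the noise is at most $\sqrt2\mu T_j$. Every neuron outside pool $k$ has affine part at most $-G_j/2$ and does not fire.

It remains to control pool $k$ in this second case. Given layer $j-1$, its preactivations are independent Gaussians. Their mean is within $G_j\eta_{j-1}$ of $-\mu r_j$, and their variance lies in $[\mu^2,\mu^2(1+\eta_{j-1}^2)]$. Since $n_j$ and $G_j$ are already fixed, we can choose $\eta_{j-1}$ so that their joint law is within $\delta/3$ of $\mathcal N(-\mu r_j,\mu^2)^{\otimes n_j}$ in total variation. The three failure probabilities add up to at most $\delta$. None of these choices depends on the pool sizes of layer $j-1$, so the recursion is well defined.

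The overall failure probability is at most $\eta/2+(M+1)\delta+\eta/4=\eta$. Every depth $L=L'+M+1\ge M+3$ is available, with widths independent of $L$. Lemma 1(b), applied after running the construction with $\eta/2$, completes the proof. ∎

### C. A Matching Lower Bound

**Theorem 6. (Unavoidable Output Noise)** *There is an absolute constant $c_1\in(0,1/4]$ with the following property. Let $N_R=1$, $0<\mu\le1$ and $m\ge3$, and put*

$$
\eta=\begin{cases}c_1\min\big\{\mu(\log m)^{-1/4},(\log m)^{-1/2}\big\},&\beta=0,\\ c_1\mu,&\beta=1.\end{cases}
$$

*Then $\mathbb P(|z(H,\theta+\mu U)-1|>\eta)\ge1/10$ for every depth $L$ and every $\theta$.*

*Proof of Theorem 6:* For $\beta=1$, the output contains the independent summand $\mu\xi'$, and the claim is immediate.

Let $\beta=0$ and condition on $h_{L-1}$. By Lemma 1, there are $\nu\ge\mu$ and real numbers $r_j$ such that

$$
z=\nu\big(VX+\mu\|X\|_2\,\xi_{L+1}\big),\qquad X_j=(\xi_{L,j}-r_j)_+\quad(1\le j\le m).
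$$

Suppose that the conditional probability of $|z-1|\le\eta$ is at least $9/10$. We show that $X$ must be small, and that the law of a small $X$ is nearly invariant under dilation.

Given a value of $X$ with $\|X\|_2>2\eta/\mu^2$, the output is Gaussian with standard deviation above $2\eta$. It then lies in $[1-\eta,1+\eta]$ with probability below $2/5$. Hence $\mathbb P(\|X\|_2>2\eta/\mu^2)\le1/6$.

The variable $\|X\|_2$ is a $1$-Lipschitz function of $\xi_L$, so its variance is at most $1$ by the Gaussian Poincaré inequality. Its mean is therefore within $1$ of its median, and

$$
\mathbb E\|X\|_2^2\le1+(1+2\eta/\mu^2)^2\le3+8\eta^2/\mu^4.\tag{12}
$$

If $r_j\ge\sqrt{2\log m}$, then $Q(r_j)\le1/m$. Otherwise (4) gives $Q(r_j)\le C\psi_2(r_j)\log m$. Thus

$$
\sum_jQ(r_j)\le1+C\log m\;\mathbb E\|X\|_2^2.\tag{13}
$$

Let $t=3\eta$. The laws of $(1+t)X_j$ and $X_j$ have the same atom at zero. On $\{X_j>0\}$, their log-likelihood ratio at the point $(1+t)X_j$ equals

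$$
-\log(1+t)+t\,\xi_{L,j}X_j+t^2X_j^2/2 .
$$

Gaussian integration by parts gives $\mathbb E[\xi_{L,j}X_j]=Q(r_j)$. Summing over the independent coordinates and using (12) and (13), we bound the Kullback–Leibler divergence:

$$
\begin{aligned}
\mathrm{KL}\big((1+t)X\,\|\,X\big)&=\big(t-\log(1+t)\big)\sum_jQ(r_j)+\frac{t^2}2\,\mathbb E\|X\|_2^2\\
&\le C\big(\eta^2+\eta^4\mu^{-4}\big)\log m\le Cc_1^2 .
\end{aligned}
$$

On the other hand, replacing $X$ by $(1+t)X$ replaces $z$ by $(1+t)z$. Since $(1+t)(1-\eta)>1+\eta$, the latter lies in $[1-\eta,1+\eta]$ with probability at most $1/10$. So the laws of $X$ and $(1+t)X$ are at total variation distance at least $4/5$. For small $c_1$, this contradicts Pinsker's inequality $\mathrm{KL}\ge2\,\mathrm{TV}^2$. Averaging over $h_{L-1}$ completes the proof. ∎

## IV. Lagrangian Duality

We now transfer these results to problem (2). As in [1], $f(p(H),H)$ is integrable for every $p\in\mathcal P$, the value $\mathscr P^*$ is finite, and $\bar f^\phi_{\mu_R}$ is finite on $\Theta$.

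**Assumption 1.** The following conditions hold.

- **A1** The set $\mathcal X$ is convex. The function $g^o$ and the entries of $g$ are concave and $L_g$-Lipschitz on $\mathbb R^{N_S}$.
- **A2** The law of $H$ is nonatomic. If $p,p'\in\mathcal P$ and $A$ is Borel, then $p1_A+p'1_{A^c}\in\mathcal P$.
- **A3** There are $s>0$ and $(x^\dagger,p^\dagger)\in\mathcal X\times\mathcal P$ with $g(x^\dagger)\ge s\mathbf 1$ and $\bar f(p^\dagger)-x^\dagger\ge s\mathbf 1$.

Put $K=(\mathscr P^*-g^o(x^\dagger))/s$ and $\gamma=L_g\mu_S\sqrt{N_S}$. By Jensen's inequality and A1, each utility $g^i$, including $g^o$, satisfies

$$
g^i-\gamma\le g^i_{\mu_S}\le g^i.\tag{14}
$$

The *service region* $\mathcal R=\{\bar f(p):p\in\mathcal P\}$ is convex [2]. Indeed, Lyapunov's theorem states that a finite nonatomic vector measure in finite dimension has convex range, and it applies to $A\mapsto\mathbb E\big[1_A(H)\big(f(p(H),H)-f(p'(H),H)\big)\big]$.

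### A. Primal and Dual Optimal Values

In this subsection the parameterization is arbitrary.

**Definition 7. (Deficiency and Excess)** The *deficiency* and the *excess* of the surrogate (2) are

$$
\epsilon_\mu=\sup_{y\in\mathcal R}\inf_{\theta\in\Theta}\big\|\big(y+\mathtt S-\bar f^\phi_{\mu_R}(\theta)\big)_+\big\|_\infty,\qquad
\omega_\mu=\sup_{\theta\in\Theta}\inf_{y\in\mathcal R}\big\|\big(\bar f^\phi_{\mu_R}(\theta)-\mathtt S-y\big)_+\big\|_\infty .
$$

These quantities compare service vectors only, and do not require any policy to be approximated. The next proof adapts the perturbation arguments of [3], [5].

**Theorem 8. (Primal and Dual Value Approximation)** *Let Assumption 1 hold, and suppose that $\max\{\epsilon_\mu,\gamma\}<s$. Then*

$$
\boxed{\ \mathscr P^*-K\max\{\epsilon_\mu,\gamma\}-\gamma\ \le\ \mathscr P^*_{\phi,\mu}\ \le\ \mathscr D^*_{\phi,\mu}\ \le\ \mathscr P^*+K\omega_\mu .\ }
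$$

*Proof of Theorem 8:* Let $(x,p)$ be feasible for (1), take $\delta$ with $\max\{\epsilon_\mu,\gamma\}<\delta<s$, and put $t=\delta/s$. Define

$$
x_t=(1-t)x+tx^\dagger,\qquad y_t=(1-t)\bar f(p)+t\bar f(p^\dagger)\in\mathcal R .
$$

Then $y_t\ge x_t+\delta\mathbf 1$ and $g(x_t)\ge\delta\mathbf 1$. Some $\theta$ satisfies $\bar f^\phi_{\mu_R}(\theta)-\mathtt S\ge y_t-\delta\mathbf 1\ge x_t$. By (14), the pair $(x_t,\theta)$ is feasible for (2), with objective at least $(1-t)g^o(x)+tg^o(x^\dagger)-\gamma$. Letting $g^o(x)\to\mathscr P^*$ and $\delta\downarrow\max\{\epsilon_\mu,\gamma\}$ proves the first inequality. The second is weak duality.

In the variables $(x,y)\in\mathcal X\times\mathcal R$, problem (1) is convex and satisfies Slater's condition. Hence there is $\lambda^*\ge0$ such that

$$
g^o(x)+\langle\lambda_S^*,g(x)\rangle+\langle\lambda_R^*,y-x\rangle\le\mathscr P^*\qquad\text{on }\mathcal X\times\mathcal R .
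$$

Evaluating this at the point in A3 gives $\|\lambda^*\|_1\le K$. By (14) and the definition of $\omega_\mu$, the Lagrangian of (2) at $\lambda^*$ never exceeds $\mathscr P^*+\|\lambda_R^*\|_1\omega_\mu$. This proves the third inequality. ∎

**Remark 9.** Under the hypotheses of (3), including $\|\mathtt S\|_\infty=\mathcal O(\mu_R\sqrt{N_\phi})$, the estimates in [1, Lemma 4 and Assumption 6] give $\epsilon_\mu=\mathcal O(\epsilon+\mu_R\sqrt{N_\phi})$ and $\omega_\mu=\mathcal O(\mu_R\sqrt{N_\phi})$. Theorem 8 therefore recovers (3). It gives the same rate for $|\mathscr P^*_{\phi,\mu}-\mathscr P^*|$ and for $\mathscr D^*_{\phi,\mu}-\mathscr P^*_{\phi,\mu}$, without monotonicity of the utilities.

### B. Approximate Strong Duality for Neural Policies

From now on, $\phi$ is the network of Section II and $\mathtt S=0$. Resources are normalized to the unit interval.

**Assumption 2.** The set $\mathcal P$ consists of all Borel maps into $[0,1]^{N_R}$, and $\|\bar f(p)-\bar f(p')\|_\infty\le L_f\,\mathbb E\|p(H)-p'(H)\|_\infty$ for all $p,p'\in\mathcal P$.

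The inequality is Assumption 6 of [1]. We do not need the global Lipschitz continuity in $\theta$ that is also assumed there.

Assumption 2 makes $\mathcal R$ bounded. Splicing $p$ with the zero policy along the sign of $f^i(p(H),H)$ shows that $\mathbb E|f^i(p(H),H)|$ is bounded uniformly in $p$, which justifies our uses of Fubini's theorem.

Let $\epsilon_0$ be the deficiency of the reference class of Section III-A, with no smoothing and no slack. If that class is $\epsilon$-universal, then $\epsilon_0\le L_f\epsilon$. We can now state the main result.

**Theorem 10. (Smoothed Duality Gap of ReLU Networks)** *Let Assumptions 1 and 2 hold.*

(i) *Suppose that $0<\mu_R\le1/2$ and that (6) holds with $\mu=\mu_R$. Put*

$$
\delta=L_g\mu_S\sqrt{N_S}+C_0L_f\,\mu_R\sqrt{\log2N_R}\,\Big[\beta+\Big(\frac{N_R}{\log m}\Big)^{1/4}\Big]+\epsilon_0 .
$$

*If $\delta<s$, then*

$$
\boxed{\ 0\ \le\ \mathscr P^*-\mathscr D^*_{\phi,\mu}\ \le\ \mathscr P^*-\mathscr P^*_{\phi,\mu}\ \le\ (1+K)\,\delta .\ }
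$$

(ii) *Let $\beta=0$ and $\mu_S=0$. For every fixed $\mu_R>0$,*

$$
\boxed{\ \lim_{L,m\to\infty}\mathscr P^*_{\phi,\mu}=\lim_{L,m\to\infty}\mathscr D^*_{\phi,\mu}=\mathscr P^* .\ }
$$

(iii) *Let $\beta=1$, $\mu_S=0$ and $\mu_R>0$. Let $\mathscr V$ be the value of (1) with its service region replaced by*

$$
\mathcal R'=\big\{\mathbb Ef\big(\sigma(u(H)+\mu_R\xi'),H\big):u\text{ Borel}\big\},
$$

*and suppose that this problem is strictly feasible. Then both limits in (ii) equal $\mathscr V$.*

*Proof of Theorem 10:* The mean of an integrable random vector with values in a convex subset of $\mathbb R^{N_S}$ belongs to that subset. Every perturbed network is a policy in $\mathcal P$. Hence

$$
\bar f^\phi_{\mu_R}(\theta)=\mathbb E_U\,\bar f\big(\phi(\cdot,\theta+\mu_RU)\big)\in\mathcal R,\tag{15}
$$

and $\omega_\mu=0$.

(i) By Theorem 3 and Assumption 2, every service vector of the reference class is within $L_f\Gamma$ of some $\bar f^\phi_{\mu_R}(\theta)$. Thus $\epsilon_\mu\le\epsilon_0+L_f\Gamma$, and Theorem 8 gives the claim.

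(ii) Fix $\eta>0$. The set $\mathcal R$ is bounded, and the policies $\sigma\circ u$ with $u$ Borel are uniformly dense in $\mathcal P$. So finitely many vectors $\bar f(\sigma\circ u)$ form an $\eta$-net of $\mathcal R$. Apply Theorem 5 to each of these functions $u$. For all large $L$ and $m$, each point of the net is then within $2L_f\eta$ of some $\bar f^\phi_{\mu_R}(\theta)$. Hence $\epsilon_\mu\to0$, and Theorem 8 applies.

(iii) The set $\mathcal R'$ is bounded, and it is convex by Lyapunov's theorem. Conditioning on all perturbations except that of the output bias shows, as in (15), that $\bar f^\phi_{\mu_R}(\theta)\in\mathcal R'$.

Conversely, take the network of Theorem 5 for a given $u$, and add an output bias $b=0$. Its smoothed service vector is within $2L_f\eta$ of the point of $\mathcal R'$ defined by $u$. Relative to $\mathcal R'$, the excess is therefore zero, and the deficiency tends to zero by the net argument of (ii). The proof of Theorem 8 uses the policies only through the convex service region, so it applies with $\mathcal R'$ in place of $\mathcal R$. ∎

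Under (6) we have $m\le N_\phi\le4m^3$. This gives a form of part (i) that is directly comparable with (3).

**Corollary 11. (Smoothed Duality Gap | Simplified)** *In the setting of Theorem 10(i), let the reference class be $\epsilon$-universal and let $\beta=0$. Then*

$$
\boxed{\ 0\le\mathscr P^*-\mathscr D^*_{\phi,\mu}\le\mathscr P^*-\mathscr P^*_{\phi,\mu}=\mathcal O\Big(\mu_S\sqrt{N_S}+\frac{\mu_R}{(\log N_\phi)^{1/4}}+\epsilon\Big).\ }
$$

*For $\beta=1$, the middle term is $\mu_R$. The implied constant depends only on $K$, $L_g$, $L_f$ and $N_R$.*

Condition (6) allows $\mu_R$ to be as large as a constant multiple of $1/(N_R\log^3N_\phi)$. By Lemma 1(b), a bound obtained at one admissible width remains valid at all larger widths.

No slack is needed for feasibility in (1). By (14) and (15), whenever $(x,\theta)$ is feasible for (2), the vector $x$ is feasible for (1) with some policy. The required services are delivered, for instance, by drawing a fresh perturbation of $\theta$ at each channel use.

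### C. Optimality of the Bounds

**Theorem 12. (Sharpness)** *Let $N_S=N_R=1$, $\mathcal X=\mathbb R$, $g^o(x)=x$, $g\equiv1$ and $f(a,H)=-|a-\sigma(1)|$, with $H$ nonatomic and integrable. Under the hypotheses of Theorem 3,*

$$
c\,\mu_R\big[\beta+(\log m)^{-1/4}\big]\ \le\ \mathscr P^*-\mathscr D^*_{\phi,\mu}\ \le\ C\,\mu_R\big[\beta+(\log m)^{-1/4}\big].
$$

*The lower bound holds at every depth. On the same instance, the action-space surrogate of [10] loses at least $c\mu_R$, for every parameterization and every $\mu_R\le1$.*

*Proof of Theorem 12:* Here $\mathscr P^*=0$. The dual function is finite only when $\lambda_R=1$, and is then minimized at $\lambda_S=0$. Hence

$$
\mathscr P^*-\mathscr D^*_{\phi,\mu}=\inf_\theta\mathbb E\big|\phi(H,\theta+\mu_RU)-\sigma(1)\big| .
$$

The upper bound is Theorem 3, applied to a constant reference network. For the lower bound, note that $|z-1|>\eta$ with $\eta\le1/4$ implies $|\sigma(z)-\sigma(1)|\ge c\eta$. Now apply Theorem 6. The minimum there equals its first term, because (6) gives $\mu_R(\log m)^{1/4}\le1$.

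In [10], an action $a$ is replaced by the projection of $a+\mu_R\xi$ onto $[0,1]$. Since $\sigma(1)\in(1/4,3/4)$, this projection is within $\mu_R/4$ of $\sigma(1)$ with probability at most $1/5$, whatever $a$ is. The loss is therefore at least $\mu_R/5$. ∎

**Remark 13.** The term $\mu_S\sqrt{N_S}$ is also necessary. For $f\equiv0$, $g\equiv1$, $\mathcal X=\mathbb R^{N_S}$ and $g^o(x)=-\|(-x)_+\|_2$, the gap equals $\mu_S\,\mathbb E\|(U_S)_+\|_2\ge\mu_S\sqrt{N_S/(2\pi)}$.

Moreover, Theorem 10 cannot extend to all parameterizations. In Theorem 12, take $f(a,H)=a$ instead, and multiply any $[0,1]$-valued parameterization by $(1-\|\theta'\|_2)_+$, with new parameters $\theta'\in\mathbb R^N$. No policy is lost, yet the gap is at least $\inf_{\theta'}\mathbb E\min\{1,\|\theta'+\mu_RU\|_2\}\ge c\min\{1,\mu_R\sqrt N\}$.

## V. Conclusion

For deep ReLU policies, the loss from Gaussian smoothing of the parameters does not grow with their number. Without an output bias, its worst-case order is $\mu_R(\log N_\phi)^{-1/4}$ in the range (6), and it vanishes for large networks at every fixed noise level. With an output bias, only the noise on that bias survives in the limit. Both the primal and the dual value of the surrogate obey these bounds.

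Like (3), these results concern optimal values, and they do not show that a primal-dual iteration finds the parameters we construct. Our networks are deeper than the reference network and have large weights, and we have not optimized the width requirement $m\ge\mu_R^{-8}$. The sharp dependence on $N_R$ remains open, as does the exact rate for widths beyond the range (6).

## References

[1] D. S. Kalogerias, M. Eisen, G. J. Pappas, and A. Ribeiro, "Model-free learning of optimal ergodic policies in wireless systems," *IEEE Trans. Signal Process.*, vol. 68, pp. 6272–6286, 2020. Statement numbers refer to arXiv:1911.03988 (November 2019).

[2] A. Ribeiro, "Optimal resource allocation in wireless communication and networking," *EURASIP J. Wireless Commun. Netw.*, 2012.

[3] M. Eisen, C. Zhang, L. F. O. Chamon, D. D. Lee, and A. Ribeiro, "Learning optimal resource allocations in wireless systems," *IEEE Trans. Signal Process.*, vol. 67, no. 10, pp. 2775–2790, 2019.

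[4] Y. Nesterov and V. Spokoiny, "Random gradient-free minimization of convex functions," *Found. Comput. Math.*, vol. 17, pp. 527–566, 2017.

[5] L. F. O. Chamon, S. Paternain, M. Calvo-Fullana, and A. Ribeiro, "Constrained learning with non-convex losses," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[6] J. Elenter, L. F. O. Chamon, and A. Ribeiro, "Near-optimal solutions of constrained learning problems," in *Proc. ICLR*, 2024.

[7] D. Kalogerias and S. Pougkakiotis, "Strong duality in risk-constrained nonconvex functional programming," arXiv:2206.11948.

[8] I. Boero, I. Hounie, L. F. O. Chamon, and A. Ribeiro, "Everywhere learning: Artificial intelligence with pointwise constraints," arXiv:2606.01557, 2026.

[9] H. S. Rahimi, S. Pougkakiotis, and D. Kalogerias, "Constrained learning with universally learnable concept classes," arXiv:2608.08414, 2026.

[10] H. Hashmi and D. S. Kalogerias, "Model-free learning of optimal deterministic resource allocations in wireless systems via action-space exploration," arXiv:2108.10352, 2021.

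[11] J. von Neumann, "Probabilistic logics and the synthesis of reliable organisms from unreliable components," in *Automata Studies*. Princeton Univ. Press, 1956.

[12] A. Zlokapa, A. K. Tan, J. M. Martyn, I. R. Fiete, M. Tegmark, and I. L. Chuang, "Fault-tolerant neural networks from biological error correction codes," arXiv:2202.12887.

[13] O. A. Manita, M. A. Peletier, J. W. Portegies, J. Sanders, and A. Senen-Cerda, "Universal approximation in dropout neural networks," *J. Mach. Learn. Res.*, vol. 23, 2022.

[14] G. Kosmella, R. Stabile, and J. Sanders, "Noise-resilient designs for optical neural networks," arXiv:2308.06182, 2023.

[15] A. Y. K. Foong, D. R. Burt, Y. Li, and R. E. Turner, "On the expressiveness of approximate inference in Bayesian neural networks," in *Proc. NeurIPS*, 2020.

[16] D. P. Kingma, T. Salimans, and M. Welling, "Variational dropout and the local reparameterization trick," in *Proc. NeurIPS*, 2015.

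[17] L. Dinh, R. Pascanu, S. Bengio, and Y. Bengio, "Sharp minima can generalize for deep nets," in *Proc. ICML*, 2017.

[18] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford Univ. Press, 2013.

[19] M. Leshno, V. Y. Lin, A. Pinkus, and S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," *Neural Netw.*, vol. 6, pp. 861–867, 1993.
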